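# How Many Scenarios Does a Singular Arc Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average optimal control problem is usually solved by replacing the law of the parameter with $k$ scenarios. We ask how well this recovers an optimal control that has singular arcs. We consider unregularized control-affine problems with a bounded scalar control. The data are uniformly $C^4$ in the state and merely measurable in the parameter. The optimal control is assumed to be unique and to satisfy quadratic growth in Goh's norm and a strict averaged Legendre–Clebsch condition. We prove that the $L^1$ error of the control is $O(k^{-1/2})$ in root mean square for random scenarios, and $O(k^{-1})$ for suitable equally weighted ones. If the vector fields are uniformly analytic in the state, suitable weighted scenarios give $O(e^{-ck})$, for any parameter space. An example shows that none of the three orders can be improved in this class. By contrast, when the switching function has only simple zeros, finitely many scenarios recover the control exactly.

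## I. Introduction

In average optimal control, one input drives a family of systems indexed by a random parameter $\omega\in\Omega$. For a probability measure $\nu$ on $\Omega$, we call $(P)_\nu$ the problem

$$
\min_{u\in\mathcal U}J_\nu(u),\qquad J_\nu(u):=\int_\Omega g(x_u(T,\omega),\omega)\,d\nu(\omega),
$$

subject to

$$
\dot x_u=f_0(x_u,\omega)+u(t)f_1(x_u,\omega),\qquad x_u(0,\omega)=x_0\in\mathbb R^n,
$$

where $\mathcal U:=\{u\in L^\infty(0,T):|u|\le1\}$. The true law is denoted by $\mu$. A *scenario approximation* is a problem $(P)_\nu$ in which $\nu$ has finitely many atoms.

Aronna, de Lima Monteiro and Sierra [2] used the maximum principle of [8] to write the singular control of $(P)_\mu$ as a quotient of two averaged Lie brackets. They illustrated their formula on a sterile insect model with five uncertain parameters, using 26 samples. This suggests a question. A bang-bang control is fixed by finitely many switching times, but a singular arc imposes an equation on $\mu$ at every instant. *How many scenarios does it take to reproduce such an arc?*

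Consistency of random sampling was established in [18]. Convergence rates [3], [16] and limit laws for the controls [3] are known when a strongly convex control cost is added. That term supplies the coercivity used in the proofs, and it also removes the singular arcs. Without it, there is a central limit theorem for optimal values [15], and there are estimates aimed at bang-bang controls [17]. We know of no rate for controls with singular arcs. Quadrature rules that outperform random sampling, as in [12], rely on smoothness in the parameter. Choosing scenarios according to the problem is an established idea in stochastic programming [14].

We assume no structure on $\Omega$. Under the regularity assumption **(H0)** and the uniqueness and second-order assumption **(H1)** below, the $L^1$ error of the control is:

- $O(k^{-1/2})$ in root mean square, for $k$ independent samples (Theorem IV.1);
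- $O(k^{-1})$ for $k$ suitable scenarios with equal weights (Theorem IV.3);
- $O(e^{-ck})$ for $k$ suitable weighted scenarios, if the vector fields are uniformly analytic in the state (Theorem V.2).

The constants depend on the problem, and all three orders are attained in an example. For analytic problems of this class, the worst-case answer is therefore of order $\log(1/\varepsilon)$ scenarios for accuracy $\varepsilon$. The reason is that the scenarios need only reproduce a few functions of *time*, so regularity in time takes the place of regularity in $\omega$.

The main step is a Lipschitz estimate in $L^1$ for the optimal control. The closest earlier results [10], [19] treat finite-dimensional systems with a prescribed bang-singular-bang structure. Our estimate prescribes neither the number of arcs nor their junctions, and the singular control may touch the bounds.

Section II collects the preliminaries, and Section III proves the stability estimate. Equal weights are treated in Section IV and general weights in Section V. Section VI gives a selection scheme that does not require the optimal control, followed by two examples. Section VII concludes.

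## II. Preliminaries

We write $\|\cdot\|_q$ for the norm of $L^q(0,T)$, a prime for the Jacobian with respect to the state, and $[f,h]:=h'f-f'h$. We set $\mathcal H:=L^2(0,T;\mathbb R^4)$. For a control variation $v$, its primitive and its *Goh norm* are

$$
y(t):=\int_0^tv\,ds,\qquad \|v\|_G:=\big(\|y\|_2^2+y(T)^2\big)^{1/2}.
$$

Positive constants $C,c$ may depend on the data and on $\mu$. They do not depend on $t,\omega,u,\nu$ or $k$.

Throughout, $\Omega$ is an arbitrary measurable space, and we assume the following conditions, called **(H0)**.

- (i) All trajectories $x_u(\cdot,\omega)$, with $u\in\mathcal U$ and $\omega\in\Omega$, exist on $[0,T]$ and lie in one compact convex set $K$.
- (ii) The maps $f_0,f_1,g$ are measurable in $\omega$ and $C^4$ in $x$ on a neighborhood of $K$. Their derivatives of orders $0,\dots,4$ are bounded there, uniformly in $\omega$.

The costate $p_u$ solves $-\dot p=p(f_0'+uf_1')$ with $p(T)=-\nabla g(x_u(T))$. Along $z_u:=(x_u,p_u)$, define

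$$
\psi_u:=p_uf_1,\qquad a_u:=p_u[f_0,[f_0,f_1]],\qquad b_u:=p_u[f_1,[f_0,f_1]].
$$

Differentiation gives $\dot\psi_u=p_u[f_0,f_1]$ and $\ddot\psi_u=a_u+ub_u$. We collect these quantities in

$$
\theta_u:=(\psi_u,\dot\psi_u,a_u,b_u)=\Theta(z_u,\omega),
$$

where $\Theta$ is $C^2$ in $z$. The state and costate equations read $\dot z=Z_0(z,\omega)+uZ_1(z,\omega)$, with $Z_i=(f_i,-pf_i')$. Both $z_u$ and $\theta_u$ are bounded and Lipschitz in $t$, uniformly in $u$ and $\omega$.

Put $j_u(\omega):=g(x_u(T,\omega),\omega)$. If $u,u+v\in\mathcal U$, the adjoint formula for the derivative of the cost gives

$$
j_{u+v}-j_u=-\int_0^1\!\!\int_0^T\psi_{u+\sigma v}\,v\,dt\,d\sigma. \tag{1}
$$

Hence every solution $u$ of $(P)_\nu$ satisfies the maximum condition

$$
u=\operatorname{sign}\Phi\ \text{ a.e. on }\{\Phi\ne0\},\qquad\text{where }\Phi:=\int_\Omega\psi_u\,d\nu. \tag{2}
$$

**Lemma II.1.** *Assume (H0), and let $u,u+v\in\mathcal U$.*

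*(i) We have*

$$
|\theta_{u+v}(t)-\theta_u(t)|\le C(|y(t)|+\|v\|_G),\qquad \|\theta_{u+v}-\theta_u\|_{W^{1,1}}\le C\|v\|_1.
$$

*(ii) There is a bounded kernel $H_u(t,s,\omega)\in\mathbb R^4$ such that, uniformly in $t,\omega,u$,*

$$
\theta_{u+v}(t)=\theta_u(t)+\int_0^TH_u(t,s)v(s)\,ds+O(\|v\|_1^2).
$$

*(iii) Let $\mathcal F$ consist of the functions $j_u$ and the components of $\theta_u(t,\cdot)$ and $H_u(t,s,\cdot)$, for all $u,t,s$. Then $\mathcal F$ is totally bounded in the supremum norm on $\Omega$.*

*Proof.* (i) The difference $\delta x:=x_{u+v}-x_u$ satisfies

$$
|\delta x(t)|\le C\int_0^t|\delta x|\,ds+\Big|\int_0^tf_1(x_u)v\,ds\Big|.
$$

Since $f_1(x_u)$ is Lipschitz in time, integration by parts bounds the last term by $C(|y(t)|+\|y\|_1)$. Apply Grönwall's inequality, and then repeat the argument backwards for the costate. This gives

$$
|\delta z(t)|\le C(|y(t)|+\|v\|_G)\le C\|y\|_\infty\le C\|v\|_1. \tag{3}
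$$

Also $|\delta\dot z|\le C(|\delta z|+|v|)$. Both claims follow by composition with $\Theta$.

(ii) Put $\Gamma:=(\nabla^2g(x_u(T)),\,I)$. By (3),

$$
\delta\dot z=(Z_0'+uZ_1')(z_u)\,\delta z+vZ_1(z_u)+\varrho,\qquad \delta x(0)=0,
$$

where $\|\varrho\|_1+|\Gamma\delta z(T)|\le C\|v\|_1^2$. Let $X_u$ be the fundamental matrix of this linear system, with $X_u(0)=I$. It is block lower triangular, so the lower right block $Y$ of $X_u(T)$ has a uniformly bounded inverse. Using variation of constants and solving for $\delta p(0)$, we obtain the claim with

$$
H_u(t,s)=\Theta'(z_u(t))X_u(t)\Big[\mathbf 1_{s<t}I-\binom0IY^{-1}\Gamma X_u(T)\Big]X_u(s)^{-1}Z_1(z_u(s)).
$$

(iii) Measure the distance between $u$ and $u+v$ by $\|y\|_\infty$. Then $\mathcal U$ is compact, by the Arzelà–Ascoli theorem. The map $u\mapsto z_u$ is Lipschitz by (3), and the same integration by parts shows that $u\mapsto X_u$ is Lipschitz. Hence $j_u$, $\theta_u(t)$ and $H_u(t,s)$ are Lipschitz in $(u,t,s)$, uniformly in $\omega$, on each of the regions $s<t$ and $s\ge t$. Lipschitz images of totally bounded sets are totally bounded. ∎

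The last argument also shows that every $(P)_\nu$ has a solution. We compare $\nu$ with $\mu$ through

$$
d(\nu):=\sup_{\phi\in\mathcal F}\Big|\int_\Omega\phi\,d(\nu-\mu)\Big|.
$$

We shall also use the following classical result.

**Theorem II.2** (Richter [20]; see also [6]). *Given $m$ real $\mu$-integrable functions, there is a probability measure concentrated on at most $m+1$ points that gives each of them the same integral as $\mu$ does.*

## III. Stability of the optimal control

Let $\bar u$ solve $(P)_\mu$. A bar denotes evaluation along $\bar u$, and we set

$$
(\Psi,\dot\Psi,A,B):=\int_\Omega\bar\theta\,d\mu.
$$

Thus $\Psi$ is the switching function, and the singular feedback of [2] is $\bar u=-A/B$. The following conditions are called **(H1)**.

- (i) The solution $\bar u$ is unique. Moreover, there are $c_0,r_0>0$ such that $J_\mu(u)-J_\mu(\bar u)\ge c_0\|u-\bar u\|_G^2$ for all $u\in\mathcal U$ with $\|u-\bar u\|_1\le r_0$.
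- (ii) $B(t)>0$ at every $t\in[0,T]$ where $\Psi(t)=\dot\Psi(t)=0$.

The order of growth in (i) is the usual one for bang-singular extremals [1]. Condition (ii) is the strict Legendre–Clebsch condition, imposed only on the average. Define the residual

$$
R(\nu):=\Big\|\int_\Omega\bar\theta(\cdot,\omega)\,d(\nu-\mu)\Big\|_{\mathcal H}\le Cd(\nu).
$$

**Theorem III.1** (Lipschitz stability). *Assume (H0) and (H1). There is $\eta_0>0$ such that, whenever $d(\nu)\le\eta_0$, every solution $u$ of $(P)_\nu$ satisfies*

$$
\|u-\bar u\|_1\le CR(\nu),\qquad J_\mu(u)-J_\mu(\bar u)\le CR(\nu)^2.
$$

*If, in addition, all zeros of $\Psi$ are simple and $\int\bar\psi\,d\nu$ vanishes at each of them, then $u=\bar u$.*

*Proof.* Let $d(\nu)\le\eta$, $v:=u-\bar u$ and $R:=R(\nu)$. We write $o(1)$ for quantities that tend to zero with $\eta$, uniformly in $\nu$ and $u$.

*Step 1: comparison of the switching functions.* Optimality gives $J_\mu(u)\le J_\mu(\bar u)+2\eta$. Compactness of $\mathcal U$ and uniqueness of $\bar u$ then give $\|y\|_\infty=o(1)$. By Lemma II.1(i), the difference $w:=\Phi-\Psi$ is $o(1)$ in $C^1$.

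Set $E:=\int\bar\psi\,d(\nu-\mu)$. Since $\ddot{\bar\psi}=\bar a+\bar u\bar b$, we have

$$
\|E\|_{C^1}+\|\ddot E\|_2\le CR.
$$

Now $w=\int(\psi_u-\bar\psi)\,d\nu+E$. Therefore $\ddot w=B_\nu v+q$, where

$$
B_\nu:=\int\bar b\,d\nu=B+o(1),\qquad q:=\int\big[a_u-\bar a+u(b_u-\bar b)\big]\,d\nu+\ddot E.
$$

Lemma II.1(i) yields

$$
|\dot w(0)|+|\dot w(T)|+\|\dot w\|_1+\|q\|_1\le C(\|v\|_G+R). \tag{4}
$$

Finally, (2) gives $v\Phi\ge0$ and $v\Psi\le0$. Hence $vw\ge0$ almost everywhere.

*Step 2: from Goh's norm to $L^1$.* We claim that

$$
\|v\|_1\le C(\|v\|_G+R). \tag{5}
$$

By (H1)(ii), there are $\beta>0$ and a finite cover of $[0,T]$ by relatively open intervals, on each of which one of the inequalities $|\Psi|>\beta$, $|\dot\Psi|>\beta$, $B>\beta$ holds. Fix a subordinate smooth partition of unity, and let $\chi$ be one of its members. For small $\eta$ we estimate $\int\chi|v|$ in each case.

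If $|\Psi|>\beta$ on the interval, then $v=0$ there.

If $|\dot\Psi|>\beta$, then $\Phi$ and $\Psi$ are strictly monotone in the same direction. Both controls switch at most once, in that direction, so $v$ has a constant sign. Thus

$$
\int\chi|v|=\Big|\chi(T)y(T)-\int\dot\chi\,y\Big|\le C\|v\|_G.
$$

If $B>\beta$, we use the $L^1$ argument of Brezis and Strauss [9]. With $\operatorname{sign}0=0$, we have almost everywhere on the interval

$$
B_\nu|v|\le\operatorname{sign}(w)\,\ddot w+|q|. \tag{6}
$$

Where $w\ne0$, this follows from $vw\ge0$. On $\{w=0\}$ it follows from $\ddot w=0$ a.e. The function $\sigma_\delta(w):=w/\sqrt{w^2+\delta^2}$ is increasing, so integration by parts gives

$$
\int\chi\,\sigma_\delta(w)\,\ddot w\le|\dot w(0)|+|\dot w(T)|+\|\dot\chi\|_\infty\|\dot w\|_1.
$$

Let $\delta\to0$ and use (4), (6) and $B_\nu\ge\beta/2$. This bounds $\int\chi|v|$ by $C(\|v\|_G+R)$, and (5) follows. In particular $\|v\|_1=o(1)$.

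*Step 3: use of the growth condition.* By (1) and Lemma II.1(ii),

$$
j_u-j_{\bar u}=-\int\bar\psi\,v\,dt-\frac12\iint H^1_{\bar u}(t,s)v(t)v(s)\,dt\,ds+O(\|v\|_1^3),
$$

where $H^1$ is the first component of $H$. Integrate against $\mu-\nu$ and use $J_\nu(u)\le J_\nu(\bar u)$. Together with (H1)(i), this gives

$$
c_0\|v\|_G^2\le J_\mu(u)-J_\mu(\bar u)\le\Big|\int Ev\,dt\Big|+o(1)\|v\|_1^2. \tag{7}
$$

Since $\|E\|_\infty\le CR$, inequalities (5) and (7) imply

$$
\|v\|_1^2\le CR\|v\|_1+CR^2+o(1)\|v\|_1^2.
$$

For small $\eta$ we obtain $\|v\|_1\le CR$. The estimate of the cost then follows from (7).

*Step 4: simple zeros.* In this case the cover can be chosen with intervals of the first two kinds only, each interval of the second kind containing a zero of $\Psi$. Step 2 then gives $\|v\|_1\le C\|v\|_G$. It also shows that $v$ is supported within distance $\|v\|_1$ of the zeros of $\Psi$. Since $E$ vanishes at these zeros and $|\dot E|\le\eta$, we have $|\int Ev|\le\eta\|v\|_1^2$. Now (7) forces $v=0$ for small $\eta$. ∎

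We next remove the restriction on $d(\nu)$. Fix a finite $\eta_0/3$-net $\phi_1,\dots,\phi_N$ of $\mathcal F$, and define

$$
F(\omega):=\big(\bar\theta(\cdot,\omega),\phi_1(\omega),\dots,\phi_N(\omega)\big)\in\mathcal H\times\mathbb R^N,
$$

$$
D(\nu):=\Big\|\int F\,d(\nu-\mu)\Big\|,\qquad \operatorname{err}(\nu):=\sup\{\|u-\bar u\|_1: u\text{ solves }(P)_\nu\}.
$$

**Corollary III.2.** *Under (H0) and (H1), every probability measure $\nu$ satisfies $\operatorname{err}(\nu)\le CD(\nu)$. Every solution $u$ of $(P)_\nu$ satisfies $J_\mu(u)-J_\mu(\bar u)\le CD(\nu)^2$.*

*Proof.* If $D(\nu)\le\eta_0/3$, then $d(\nu)\le\eta_0$ and Theorem III.1 applies. Otherwise use $\operatorname{err}(\nu)\le2T$ and the boundedness of $J_\mu$. ∎

An *interior singular arc* is an open interval on which $\Psi=0$ and $|A|<B$. Such arcs survive the approximation, and they also limit its accuracy.

**Proposition III.3.** *Assume (H0) and (H1). Let $I$ be a compact interval of positive length inside an interior singular arc, and let $u$ solve $(P)_\nu$.*

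*(i) If $D(\nu)$ is small enough, depending on $I$, then $\Phi=0$ on $I$, and $u=-\int a_u\,d\nu\big/\int b_u\,d\nu$ a.e. on $I$.*

*(ii) There is $c_I>0$ such that, for every $\nu$,*

$$
\|u-\bar u\|_1\ge c_I\max_{t\in I}\Big|\int\bar\psi(t,\omega)\,d\nu\Big|.
$$

*Proof.* (i) As $D(\nu)\to0$, the functions $\int\theta_u\,d\nu$ tend to $(\Psi,\dot\Psi,A,B)$ in $\mathcal H$. They are uniformly Lipschitz, so they converge uniformly. Hence there are $\beta,\rho>0$ such that, for small $D(\nu)$, we have $\operatorname{sign}(\Phi)\ddot\Phi\ge\beta$ wherever $\Phi\ne0$ in the $\rho$-neighborhood of $I$.

Suppose $\Phi(t)\ne0$ for some $t\in I$. Moving a distance $\rho$ in a direction in which $|\Phi|$ does not initially decrease, we reach a value $|\Phi|\ge\beta\rho^2/2$. This contradicts the uniform convergence to $\Psi=0$. So $\Phi=0$ on $I$, and $\ddot\Phi=0$ gives the formula.

(ii) On $I$ we have $|\bar u|\le1-\beta$ for some $\beta>0$. By (2), the set $S:=\{t\in I:\Phi(t)\ne0\}$ has measure at most $\|u-\bar u\|_1/\beta$. Either $S=I$, or every point of $I$ lies within distance $|S|$ of a zero of $\Phi$. Since $\Phi$ is uniformly bounded and Lipschitz, both cases give $\max_I|\Phi|\le C_I|S|$. Finally, $|\Phi-\int\bar\psi\,d\nu|\le C\|u-\bar u\|_1$. ∎

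## IV. Scenarios with equal weights

Let $\mu_k:=\frac1k\sum_{i=1}^k\delta_{\omega_i}$, where the $\omega_i$ are independent with law $\mu$. This is the scheme used in [2]. Expectations of $\operatorname{err}(\mu_k)$ are understood as outer expectations.

**Theorem IV.1** (Random scenarios). *Under (H0) and (H1),*

$$
\mathbb E\,\operatorname{err}(\mu_k)^2\le C/k.
$$

*If, for some $t$ in an interior singular arc, $\bar\psi(t,\cdot)$ is not $\mu$-a.e. zero, then $\liminf_k\sqrt k\,\mathbb E\operatorname{err}(\mu_k)>0$.*

*Proof.* Independence gives $\mathbb E D(\mu_k)^2\le\sup\|F\|^2/k$, and Corollary III.2 applies. For the lower bound, $\bar\psi(t,\cdot)$ has mean $\Psi(t)=0$ and positive variance. Apply Proposition III.3(ii) and the central limit theorem. ∎

To do better, we choose the scenarios. Part (i) of the next lemma is the principle behind kernel quadrature by recombination [13]. Part (ii) uses the rounding method of Beck and Fiala [7] with random steps, in the spirit of [5].

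**Lemma IV.2.** *For $m\ge0$, let $V_m$ be a subspace of $\mathcal H\times\mathbb R^N$ of dimension at most $m$, such that $\operatorname{dist}(F(\omega),V_m)\le\delta_m$ for all $\omega$.*

*(i) Some probability measure $\nu$ with at most $m+1$ atoms satisfies $D(\nu)\le2\delta_m$.*

*(ii) If $\delta_m\le C_0/(m+1)$ for all $m$, then for each $k\ge1$ there are $k$ points, not necessarily distinct, whose empirical measure satisfies $D(\nu)\le11C_0/k$.*

*Proof.* Let $\Pi_m$ be the orthogonal projection onto $V_m$.

(i) Apply Theorem II.2 to the coordinates of $\Pi_mF$.

(ii) By (i) with $m=k$, there is a measure $\sum\lambda_i\delta_{\omega_i}$ with $D\le2C_0/k$. Put $F_i:=F(\omega_i)$ and $\xi:=k\lambda$. We round $\xi$ to a vector of integers with the same sum.

Let $S$ be the set of indices at which the current $\xi$ is not an integer, and put $\ell:=|S|$. Since $\sum\xi_i=k$, either $\ell=0$ or $\ell\ge2$. In the latter case, let $m:=\lfloor\ell/2\rfloor-1$. The space

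$$
\Big\{h\in\mathbb R^S:\ \sum h_i=0,\ \sum h_i\Pi_mF_i=0\Big\}
$$

has dimension at least $\ell/2$. The map $h\mapsto\sum h_i(I-\Pi_m)F_i$ has squared Hilbert–Schmidt norm at most $\ell\delta_m^2$. Hence this space contains a unit vector $h$ with

$$
\Big\|\sum h_iF_i\Big\|^2\le2\delta_m^2\le18C_0^2/\ell^2. \tag{8}
$$

Let $\tau_-<0<\tau_+$ be the first values of $\tau$, in each direction, at which a coordinate of $\xi+\tau h$ with index in $S$ becomes an integer. Choose $\tau\in\{\tau_-,\tau_+\}$ at random with mean zero, and replace $\xi$ by $\xi+\tau h$. After finitely many steps this martingale reaches a vector $\xi^*$ of nonnegative integers with sum $k$.

Once $\ell\le2^{j+1}$, at most $2^{j+1}$ coordinates can still move, each within a unit interval. By orthogonality of martingale increments, the expected sum of $\tau^2$ over all remaining steps is then at most $2^{j+1}$. Grouping the steps according to $2^j<\ell\le2^{j+1}$, and using orthogonality again with (8), we get

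$$
\mathbb E\Big\|\sum(\xi_i^*-k\lambda_i)F_i\Big\|^2\le18C_0^2\sum_{j\ge0}2^{j+1}4^{-j}=72C_0^2.
$$

For some outcome this norm is at most $9C_0$. Take $\xi_i^*$ copies of each $\omega_i$. ∎

**Theorem IV.3** (Chosen scenarios). *Under (H0) and (H1), for every $k\ge1$ there are $\omega_1,\dots,\omega_k\in\Omega$, not necessarily distinct, such that*

$$
\operatorname{err}\Big(\frac1k\sum_{i=1}^k\delta_{\omega_i}\Big)\le\frac Ck.
$$

*Proof.* The functions $\bar\theta(\cdot,\omega)$ are uniformly bounded and Lipschitz. Step functions on $q$ equal intervals approximate them within $C/q$. Adding the factor $\mathbb R^N$ gives a space of dimension $4q+N$, so we may take $\delta_m\le C/(m+1)$. Apply Lemma IV.2(ii) and Corollary III.2. ∎

## V. Weighted scenarios

We now add a condition on the dependence on the state, called **(H2)**.

- For some $\rho>0$, the fields $f_0(\cdot,\omega)$ and $f_1(\cdot,\omega)$ extend holomorphically from the real to the complex $\rho$-neighborhood of $K$, with a bound independent of $\omega$.

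Nothing more is required of $g$ or of the dependence on $\omega$. The comparison of leading Taylor terms in the next proof is of the kind used for analytic unilateral constraints in [4].

**Lemma V.1.** *Assume (H0), (H1) and (H2). Then $[0,T]$ is a finite union of closed intervals with the following property. The restriction of $\bar\theta(\cdot,\omega)$ to each interval extends holomorphically to a complex neighborhood, and the neighborhood and the bound of the extension are independent of $\omega$.*

*Proof.* Regard $\bar z(t,\cdot)$ as a curve in the Banach space of bounded measurable maps $\Omega\to\mathbb C^{2n}$. By (H2) and Cauchy's estimates, $Z_0,Z_1,\Theta$ induce holomorphic maps near this curve. Consider the equations

$$
\dot z=Z_0(z)+\kappa(z)Z_1(z),\qquad \kappa\equiv1,\quad\kappa\equiv-1,\quad\text{or}\quad\kappa(z)=-\frac{\int a(z)\,d\mu}{\int b(z)\,d\mu}. \tag{9}
$$

Here $a,b$ are the last two components of $\Theta$, and the third equation is considered where its denominator is nonzero. Picard iteration in complex time shows that solutions of (9) are locally holomorphic, with values in this Banach space.

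It therefore suffices to split $[0,T]$ into finitely many intervals on which $\bar u\equiv1$, $\bar u\equiv-1$ or $\Psi\equiv0$. Indeed, in the last case $B>0$ on the closed interval by (H1)(ii), so $\bar z$ solves the third equation. By compactness, we need only find such an interval on each side of every $t_0\in[0,T]$. We treat the right side; the left side is identical after reversing time.

If zeros of $\Psi$ do not accumulate at $t_0$ from the right, the claim follows from (2). Suppose that they do. Then $\Psi(t_0)=\dot\Psi(t_0)=0$, so $B>0$ near $t_0$. Replacing $(u,f_1)$ by $(-u,-f_1)$ if necessary, we may assume $A(t_0)\le0$.

Near $t_0$ we have $\ddot\Psi=A-B<0$ wherever $\Psi<0$. So $\Psi$ cannot be negative between two zeros, and $\Psi\ge0$ on a right neighborhood of $t_0$. Put $h:=1+A/B$. Since $\bar u=-A/B$ a.e. on $\{\Psi=0\}$, we have on this neighborhood

$$
0\le1-\bar u=h\,\mathbf 1_{\{\Psi=0\}}\quad\text{a.e.} \tag{10}
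$$

Define $h_0$ like $h$, but along the solution of (9) with $\kappa\equiv1$ starting from $\bar z(t_0)$. Then $h_0$ is analytic. By (10) and Grönwall's inequality,

$$
|h(t)-h_0(t)|\le C\int_{t_0}^t|h|\,ds,\qquad\text{and hence}\qquad |h(t)-h_0(t)|\le C\int_{t_0}^t|h_0|\,ds.
$$

If $h_0\equiv0$, then $h\equiv0$. Otherwise, just to the right of $t_0$, the function $h$ has the strict sign of the leading Taylor term of $h_0$.

If $h\le0$ there, (10) gives $\bar u\equiv1$. If $h>0$, then $\ddot\Psi=Bh>0$ wherever $\Psi>0$. So $\Psi$ cannot be positive between two zeros, and $\Psi\equiv0$ on a right neighborhood of $t_0$. ∎

**Theorem V.2** (Weighted scenarios). *Assume (H0) and (H1).*

*(i) If (H2) holds, then for each $k\ge1$ there is a probability measure $\nu_k$ with at most $k$ atoms such that*

$$
\operatorname{err}(\nu_k)\le Ce^{-ck}.
$$

*(ii) If all zeros of $\Psi$ are simple, there is a probability measure $\nu$ with finitely many atoms for which $\bar u$ is the unique solution of $(P)_\nu$.*

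*Proof.* (i) Subdivide the intervals of Lemma V.1 into a fixed number $q$ of sufficiently short pieces. By Cauchy's estimates, Taylor polynomials of degree less than $\ell$ approximate $\bar\theta(\cdot,\omega)$ on each piece within $C2^{-\ell}$, uniformly in $\omega$. These piecewise polynomials, together with the factor $\mathbb R^N$, form a space of dimension $4q\ell+N$. So we may take $\delta_m\le Ce^{-cm}$. Apply Lemma IV.2(i) and Corollary III.2.

(ii) The zeros $t_1,\dots,t_q$ of $\Psi$ are finite in number. Apply Theorem II.2 to $\phi_1,\dots,\phi_N$ and $\bar\psi(t_1,\cdot),\dots,\bar\psi(t_q,\cdot)$. Then use the last assertion of Theorem III.1. ∎

By Proposition III.3(i), for large $k$ the solutions of $(P)_{\nu_k}$ are themselves singular on any given compact part of an interior singular arc.

## VI. Selection scheme and examples

### A. Selection scheme

The scenarios in Theorem V.2 were built from $\bar u$. The following iteration reaches the same order of accuracy without knowing $\bar u$.

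Fix $\eta>0$, an integer $m$, and a finite $\eta/2$-net of $\mathcal F$, of size $N_\eta$. The family $\mathcal F$ is defined by the dynamics and the cost alone. Given $u^j\in\mathcal U$, proceed as follows.

1. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $m$ leading eigenvectors of $\int\theta_{u^j}\otimes\theta_{u^j}\,d\mu$.
2. By Theorem II.2, choose $\nu^j$ with at most $m+N_\eta+2$ atoms that gives the same integrals as $\mu$ to $\Pi\theta_{u^j}$, to $\|(I-\Pi)\theta_{u^j}\|_{\mathcal H}$, and to the functions of the net.
3. Let $u^{j+1}$ be any global solution of $(P)_{\nu^j}$.

**Theorem VI.1.** *Assume (H0), (H1) and (H2). If $\eta$ is small enough and $m$ is large enough, then for every $u^0\in\mathcal U$,*

$$
\|u^j-\bar u\|_1\le C(2^{-j}+e^{-cm}),
$$

*with $C,c$ independent of $j$ and $m$.*

*Proof.* Put $\varepsilon_j:=\|u^j-\bar u\|_1$. Since $d(\nu^j)\le\eta$, Theorem III.1 gives $\varepsilon_{j+1}\le CR(\nu^j)\le C\eta$. By Lemma II.1(ii),

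$$
R(\nu^j)\le\Big\|\int\theta_{u^j}\,d(\nu^j-\mu)\Big\|_{\mathcal H}+C(\eta+\varepsilon_j)\varepsilon_j.
$$

By step 2, the first term is at most $2\big(\int\|(I-\Pi)\theta_{u^j}\|^2d\mu\big)^{1/2}$. The projection $\Pi$ minimizes this expression among orthogonal projections of rank at most $m$.

Compare $\Pi$ with the projection onto the sum of two spaces, each of dimension at most $m/2$. The first consists of piecewise polynomials and approximates $\bar\theta$ within $Ce^{-cm}$. The second consists of step functions on $\lfloor m/8\rfloor$ equal intervals. By Lemma II.1(i), $\theta_{u^j}-\bar\theta$ has total variation at most $C\varepsilon_j$, so the second space approximates it in $\mathcal H$ within $C\varepsilon_j/\sqrt m$. For $j\ge1$ we conclude that

$$
\varepsilon_{j+1}\le C(\eta+m^{-1/2})\varepsilon_j+Ce^{-cm}.
$$

Choose $\eta$ and $m$ so that the coefficient of $\varepsilon_j$ is at most $1/2$. ∎

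Accuracy $\varepsilon$ thus takes $O(\log(1/\varepsilon))$ problems, each with $O(\log(1/\varepsilon))$ scenarios. This counts only the scenarios that enter the optimization. Steps 1 and 2 still require integration against $\mu$, and the fixed overhead $N_\eta$ may be very large.

### B. Example: tracking an uncertain signal

Let $\Omega\subset[0,1/2]$ and $T=2$. Consider

$$
\dot x=u,\quad x(0)=0,\qquad \dot r=-\omega r^2,\quad r(0)=1,
$$

$$
J_\nu(u)=\frac12\int_\Omega\Big[\int_0^2(x-r)^2dt+(x(2)-r(2))^2\Big]d\nu.
$$

Adding the running cost as a third state gives a problem $(P)_\nu$ with polynomial data and bounded trajectories, so (H0) and (H2) hold. The cost is quadratic in $u$, with second-order part $\frac12\|v\|_G^2$, which gives (H1)(i). Moreover $a_u=\omega r^2$ and $b_u=1$, so (H1)(ii) holds.

Up to a constant, $J_\nu$ is the cost of tracking the mean signal

$$
r_\nu(t):=\int\frac{d\nu(\omega)}{1+\omega t},\qquad -\tfrac12\le\dot r_\nu\le0.
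$$

Let $t_\nu\in(0,1]$ solve $t=r_\nu(t)$. The optimal control equals $1$ before $t_\nu$ and $\dot r_\nu$ afterwards, because this choice minimizes $|x(t)-r_\nu(t)|$ at every time. Thus, for every law, $(1,2)$ is an interior singular arc on which $x=r_\nu$. It follows that

$$
\operatorname{err}(\nu)\ge\max_{1\le t\le2}|r_\nu(t)-r_\mu(t)|. \tag{11}
$$

Here any piece of the singular arc determines the law. Indeed, it determines the analytic function $\dot r_\nu$, whose Taylor coefficients at $0$ give all moments of $\nu$.

**Theorem VI.2** (Sharpness). *In this example the following hold.*

*(i) If $\mu$ is not a Dirac mass, then $\liminf_k\sqrt k\,\mathbb E\operatorname{err}(\mu_k)>0$.*

*(ii) If $\mu$ is uniform on $\Omega=\{0,1/2\}$ and $k$ is odd, any $k$ equally weighted scenarios give an error of at least $1/(4k)$.*

*(iii) If $\mu$ is uniform on $\Omega=[0,1/2]$, every probability measure $\nu$ with at most $k$ atoms satisfies*

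$$
\operatorname{err}(\nu)\ge\tfrac12(64e)^{-2k}.
$$

*Proof.* (i) Use (11) at $t=2$ and the central limit theorem.

(ii) The weight of $0$ differs from $1/2$ by at least $1/(2k)$. The two values of $r(2)$ differ by $1/2$. Use (11).

(iii) This is a question of rational approximation of a Markov function, for which exponential rates are classical [11]. We give a direct bound. List the atoms as $\omega_1,\dots,\omega_k$, with repetition if needed, and put $s_j:=1+j/(2k)$ for $0\le j\le2k$. Partial fractions give

$$
Q(\omega):=\frac{\prod_{i}(\omega-\omega_i)^2}{\prod_j(1+\omega s_j)}=\sum_{j=0}^{2k}\frac{\gamma_j}{1+\omega s_j},\qquad \gamma_j=\frac{\prod_i(1+\omega_is_j)^2}{\prod_{l\ne j}(s_j-s_l)}.
$$

Since $1+\omega_is_j\le2$,

$$
\sum_j|\gamma_j|\le4^k\sum_j\frac{(2k)^{2k}}{j!\,(2k-j)!}=16^k\frac{(2k)^{2k}}{(2k)!}\le(4e)^{2k}.
$$

Among monic polynomials of degree $k$, the shifted Legendre polynomial has the least mean square on $[0,1/2]$. That mean square is $4^{-k}\binom{2k}k^{-2}/(2k+1)\ge8^{-2k}$. Hence $\int Q\,d\mu\ge\frac12\,16^{-2k}$, while $\int Q\,d\nu=0$. By (11),

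$$
\tfrac12\,16^{-2k}\le\sum_j\gamma_j\big(r_\mu(s_j)-r_\nu(s_j)\big)\le(4e)^{2k}\operatorname{err}(\nu).\qquad∎
$$

The example also explains the choice of norm. The optimal controls for $\nu$ and $\mu$ differ by at least $1$ between $t_\nu$ and $t_\mu$, and $|t_\nu-t_\mu|\ge\frac23|r_\nu(t_\mu)-r_\mu(t_\mu)|$. For random samples from a law that is not a Dirac mass, the $L^2$ error is therefore of order $k^{-1/4}$. The uniform convergence that holds for regularized problems [3] fails.

### C. Example: sterile insect technique

Write $x_1,\dots,x_4$ for the aquatic, female, male and sterile populations in the model of [2]. The dynamics are

$$
\begin{aligned}
\dot x_1&=\Lambda(x)-(m_0+m_1)x_1, &\dot x_2&=\tfrac12m_0x_1-m_2x_2,\\
\dot x_3&=\tfrac12m_0x_1-m_3x_3, &\dot x_4&=u-m_4x_4,
\end{aligned}
$$

where $\Lambda(x)=\alpha x_2x_3(1-x_1/\kappa)/(x_3+\gamma x_4)$. The cost is $c_1\int_0^Tu\,dt+c_2(x_2+x_3)(T)$, and all constants are positive. The parameter $\omega=(m_0,\dots,m_4)$ ranges over a compact set of positive rates. Rescaling the control range $[0,u_{\max}]$ to $[-1,1]$ multiplies $\psi_u$ and $b_u$ by positive constants.

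For the initial data of [2], trajectories are bounded and satisfy $x_1<\kappa$ and $x_4\ge0$, with $x_2,x_3$ bounded away from zero. Hence (H0) and (H2) hold.

The vector $-(p_1,p_2,p_3)$ solves, backwards in time, a linear system with nonnegative off-diagonal coefficients and terminal value $(0,c_2,c_2)$. Since $m_0>0$, it follows that $p_1<0$ on $[0,T)$. Therefore

$$
b_u=-p_1\,\partial_{x_4}^2\Lambda>0\quad\text{on }[0,T).
$$

Also $\Psi(T)=-c_1\ne0$. So (H1)(ii) holds for every law $\mu$.

All three upper bounds therefore apply to this model whenever its optimal control is unique and has quadratic growth. We have not verified this remaining condition, (H1)(i), for the numerical data of [2].

## VII. Conclusions

Under (H0) and (H1), the $L^1$ error of a scenario approximation is bounded by a quadrature error. The integrands are the switching function, its derivative, the two brackets in the singular feedback, and finitely many fixed test functions. This gives the order $k^{-1/2}$ for random scenarios and $k^{-1}$ for chosen scenarios with equal weights.

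With vector fields that are uniformly analytic in the state, $O(\log(1/\varepsilon))$ weighted scenarios give accuracy $\varepsilon$ for any parameter space. A single scalar parameter can already require that many. The lower bounds for chosen scenarios are worst-case statements, and particular problems may need fewer. Vector controls and singular arcs of higher order are not covered by these results.
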